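# The Limits of Data Ordering Under Power-Law Spectra: Sharp Lower Bounds and the Optimality of Shuffle-Once

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa, Ahle, Bulatov and Ré computed exact test-loss constants for three sample orders on square Gaussian least squares. Shuffle-once was the best of the three, and they asked whether any other order can beat it. We answer this question for orders that may depend arbitrarily on the data matrix but not on the labels.

1. For every dataset with spectral exponent $\beta\le1$ and every stable step size, we prove a sharp lower bound on the asymptotic constant of any epoch-based order. On Gaussian data it equals the shuffle-once constant.
2. An order tuned to its stopping time can beat this bound on specially constructed data. We determine the largest possible gain at the Kaczmarz step size.
3. On Gaussian data no such gain exists. With probability tending to one as $d\to\infty$, every sequence of $nd$ row updates with step sizes in $[0,1]$ has test loss at least $(1-O(n^{-1/4}))/(2\sqrt{\pi n})$. Shuffle-once attains this constant.

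The last result rests on identifying the trace of a product of random projections with the survival probability of a Markov chain on words.

## 1 Introduction

On ill-conditioned least-squares problems, the small eigenvalues determine the learning curve. If a fraction $\sim Q\lambda^\beta$ of the spectrum lies below $\lambda$, then $n$ steps of gradient descent with step size $\eta$ give test loss $\sim Q\,\Gamma(\beta+1)(2\eta n)^{-\beta}$ (Velikanov and Yarotsky, 2024). De Sa et al. (2026) obtained the same asymptotic for $n$ epochs of IID-sampled SGD, for $\beta<1$ and under a fourth-moment condition.

For square Gaussian data, where $\beta=1/2$ and $Q=2/\pi$, they also showed that reusing one permutation does better. Taking $d\to\infty$ and then $n\to\infty$,

$$L_{\text{shuffle-once}}(n)\sim\sqrt{\frac{1/\eta-1/2}{2\pi n}},\qquad 0<\eta<2. \tag{1}$$

At $\eta=1$ this improves on IID sampling and FlipFlop by a factor $\sqrt2$. Whether a cleverer order improves further is one of their open problems.

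> We (1) find the best test-loss constant that a label-independent order can achieve under a power-law spectrum, and (2) prove that shuffle-once is asymptotically optimal among all such orders on Gaussian data.

**From particular orders to all orders.** The benchmark is gradient flow with an enlarged step. Define

$$h=\frac{2\eta}{2-\eta},\qquad C_*=Q\,\Gamma(\beta+1)\,(2h)^{-\beta}. \tag{2}$$

For Gaussian data, $C_*$ is exactly the constant in (1). We show that for $\beta\le1$, no sequence of epoch permutations has a smaller asymptotic constant on any dataset.

**The value of knowing the stopping time.** An order may accept a worse loss early in exchange for a better loss at a prescribed time. This multiplies the constant by at best

$$\tau_\beta=\frac{4^\beta}{\Gamma(\beta)}\int_0^1y^{\beta-1}\Big(\frac{1-y}{1+y}\Big)^2dy<1,\qquad \tau_{1/2}=\frac{8-2\pi}{\sqrt\pi}\approx0.969 .$$

We construct data on which this factor is approached. The optimality of shuffle-once at a fixed time therefore cannot follow from the edge law alone.

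**Summary of results.** The classes of schedules are defined in Section 2.

| Schedules | Data | Best constant | Achieved by |
|---|---|---|---|
| Anytime, steps at most $\eta<2$ | any with $\beta\le1$ | $C_*$ | shuffle-once on Gaussian or paired rows |
| $n$-pass, tuned to $n$, steps at most $1$ | any with $\beta>0$ | $\tau_\beta C_*$ | the orders of Appendix B, in the limit |
| Any $nd$ updates, steps at most $1$ | square Gaussian | $1/(2\sqrt\pi)$ | shuffle-once |

Sections 3–5 state the three results, Section 6 discusses their scope, and the appendices contain the full proofs.

### 1.1 Related Work

**Power-law spectra.** The closest work is De Sa et al. (2026), whose model we adopt. We use their formula (1) only to see that our Gaussian bounds are attained.

**Lower bounds for shuffled SGD.** Rajput et al. (2022) and Cha et al. (2023) prove lower bounds for arbitrary permutations. These concern worst-case instances with gradient noise at the optimum and do not identify leading constants. Peng (2026) and Liu (2026) compare expected update operators of specific schemes. Yu and Diakonikolas (2026) give tight bounds for a given cyclic Kaczmarz order. We know of no earlier power-law lower bound over all orders with a sharp constant.

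**Products of projections.** Combining telescoping norms with Cauchy–Schwarz is classical (Halperin, 1962). Strohmer and Vershynin (2009) bound randomized Kaczmarz from below by following one singular direction. Appendix A uses both ideas. Appendix B uses slowly rotating projections, as do the adversarial examples of Evron et al. (2022).

**Free probability and duality.** Our moment estimate is the usual noncrossing count (Nica and Speicher, 2006). The word chain is a set-valued dual in the spirit of Diaconis and Fill (1990) and Morris and Peres (2005). Its averaging rule is a Hecke-algebra multiplication, a tool that Diaconis and Ram (2000) applied to systematic scans.

## 2 Background and Problem Setup

Consider a consistent linear system with normalized rows $u_1,\dots,u_m\in\mathbb R^d$. Put $P_i=u_iu_i^\top$ and $H=\sum_iP_i$. When $m=d$ and the rows of $X$ have length $\sqrt d$, this is $H=X^\top X/m$.

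A *schedule* consists of indices $i_t$, called the *order*, and step sizes $\eta_t\in[0,\eta]$, where $0<\eta<2$. Normalized SGD maps the initial error $e_0$ to $A_te_0$, where

$$A_0=I,\qquad A_t=(I-\eta_tP_{i_t})A_{t-1}.$$

The test loss is $\mathcal L(A)=\|A\|_F^2/d$, the mean of $\|Ae_0\|^2$ for $e_0$ uniform on the unit sphere.

### 2.1 The Spectral Condition

**Assumption (power-law edge).** As $d\to\infty$, the eigenvalue distribution of $H$ converges weakly to a law $\rho$ with $\rho([0,\lambda])\sim Q\lambda^\beta$ as $\lambda\downarrow0$.

Let $\phi(y)=\big(\frac{1-y}{1+y}\big)_+^2$. The layer-cake formula and dominated convergence give

$$\int(1-2h\lambda)_+^n\,d\rho\sim C_*n^{-\beta},\qquad \int\phi(hn\lambda/2)\,d\rho\sim\tau_\beta C_*n^{-\beta}. \tag{3}$$

Since $\phi(y)<e^{-4y}$ for $y>0$, we have $\tau_\beta<1$.

### 2.2 Classes of Schedules

**Definition.** A finite schedule is *$n$-pass* if it uses each row at most $n$ times. An *anytime* schedule is one infinite schedule with checkpoints $0=k_0\le k_1\le\cdots$ such that its first $k_n$ steps are $n$-pass for every $n$.

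Every method that runs through a permutation in each epoch is anytime, with $k_n=nm$. We write $L(n)$ for the $\limsup$, as $d\to\infty$, of the test loss after $n$ passes.

**Remark (what a schedule may know).** Schedules may be random and may depend on the rows in any way. They may not depend on $e_0$, which encodes the labels.

Limited feedback changes nothing. The map $e\mapsto\|Ae\|^2$ is 2-Lipschitz on the sphere, so it deviates from $\mathcal L(A)$ by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2d}$. By a union bound, our lower bounds persist up to $o_{\mathbb P}(1)$ for curricula that use $o(d)$ bits of information about the labels.

### 2.3 The Technical Challenge

A general order has no epoch matrix. It may withhold some rows for long periods and use others constantly. Generating functions for powers of a fixed matrix are then unavailable. We instead look for potentials that control every possible next step.

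## 3 Main Result I: A Sharp Bound for Anytime Schedules

**Theorem 1 (Anytime Lower Bound).** For every dataset, every anytime schedule and every $n\ge1$,

$$\sum_{j=0}^{n-1}\mathcal L(A_{k_j})\ \ge\ \sum_{j=0}^{n-1}\frac1d\sum_{l=1}^d(1-2h\lambda_l)_+^j, \tag{4}$$

where the $\lambda_l$ are the eigenvalues of $H$ and $0^0=1$. Under a power-law edge with $\beta\le1$, it follows that

$$\limsup_{n\to\infty}n^\beta L(n)\ge C_* .$$

For every $\beta$ and $\eta$ there are square datasets on which shuffle-once has $L(n)\sim C_*n^{-\beta}$.

*Proof sketch.* For a unit eigenvector $v$, follow the potential $2\langle v,A_tv\rangle^2-\|A_tv\|^2$. Whichever row is used, its decrease is at most $2h\langle u_{i_t},v\rangle^2\|A_{t-1}v\|^2$. Summing gives (4). See Appendix A.

**Consequence for the shuffling gap.** Wherever the IID asymptotic of De Sa et al. holds, no anytime schedule improves its constant by more than a factor $(2/(2-\eta))^\beta$. At $\eta=1$ this factor is $2^\beta$. The universal ratio $\sqrt2$ conjectured in their introduction is thus out of reach of every such schedule when $\beta<1/2$.

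## 4 Main Result II: The Exact Value of a Known Horizon

**Theorem 2 (Fixed-Horizon Bound and Its Sharpness).**

(a) For every dataset, every $n$-pass schedule satisfies

$$\mathcal L(A)\ge\frac1d\sum_{l=1}^d\phi(hn\lambda_l/2).$$

Under a power-law edge, therefore, $\liminf_n n^\beta L(n)\ge\tau_\beta C_*$, even if a new schedule is designed for each $n$.

(b) Let $\eta=1$, $\beta>0$ and $\varepsilon>0$. There is a sequence of datasets with edge exponent $\beta$, not depending on $n$, and there are $n$-pass schedules on it with $\limsup_n n^\beta L(n)\le(\tau_\beta+\varepsilon)C_*$.

*Proof sketch.* Part (a) follows from Cauchy–Schwarz, with equality only if the error along an eigenvector decreases at constant speed. The construction for (b) arranges this. It first moves some error into an auxiliary direction, then uses that stored error to maintain the speed, so that the error vector traces a semicircle. See Appendices A and B.

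## 5 Main Result III: Shuffle-Once Is Optimal on Gaussian Data

Now let $m=d$ and let the rows be independent standard Gaussian vectors, so that the $u_i$ are independent and uniform on the sphere. In this section there is no limit on how often a row is used.

**Theorem 3 (Optimality Among All Orders).** There is an absolute constant $C$ with the following property. Fix integers $N,n\ge1$. With probability tending to one as $d\to\infty$, all schedules with step sizes in $[0,1]$ simultaneously satisfy

$$\frac1d\operatorname{tr}A_T\ge\frac{1-CN^{-1/4}}{\sqrt{2\pi N}}\quad(T\le Nd),\qquad\quad \mathcal L(A_T)\ge\frac{1-Cn^{-1/4}}{2\sqrt{\pi n}}\quad(T\le nd).$$

By (1), shuffle-once with $\eta=1$ attains the test-loss constant. An exhaustive search over all $d^{nd}$ orders, made with full knowledge of the rows and the horizon, gains only a vanishing fraction of the loss.

### 5.1 The Erasure Chain: The Technical Engine

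For a word $s$ over $\{1,\dots,d\}$, let $s^{(i)}$ be its longest prefix ending in the letter $i$. If $i$ does not occur in $s$, set $s^{(i)}=\dagger$, an absorbing dead state.

Given an order $i_1,\dots,i_T$, start from the empty word $s_0=\varnothing$. At each step, independently, set

$$s_t=\begin{cases}s_{t-1}\,i_t&\text{with probability }1-1/d,\\ s_{t-1}^{(i_t)}&\text{with probability }1/d.\end{cases}$$

The chain records the order and occasionally erases back to the previous copy of the current letter.

**Proposition 4 (Trace Equals Survival).** Fix $N$ and take all $\eta_t=1$. The maximum of

$$\Big|\tfrac1d\operatorname{tr}A_T-\mathbb P(s_T\ne\dagger)\Big|$$

over all orders of length $T\le Nd$ tends to zero in probability as $d\to\infty$.

**Proposition 5 (Survival Bound).** With the minimum taken over the same orders,

$$\liminf_{d\to\infty}\ \min\ \mathbb P(s_T\ne\dagger)\ \ge\ \frac{1-O(N^{-1/4})}{\sqrt{2\pi N}}.$$

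These are proved in Appendices C and D. For the second, we restart the chain after each death and compare the number of deaths with a reflected random walk. The rate of that walk comes from the fact that one step can supply only one missing letter.

*Proof of Theorem 3.* For unit steps, the trace bound follows from the two propositions. In general,

$$I-\eta_tP_i=(1-\eta_t)I+\eta_t(I-P_i).$$

Hence $A_T$ is a convex combination of unit-step products of length at most $T$, and the trace bound passes to it. Finally, $\mathcal L(A_T)=\frac1d\operatorname{tr}(A_T^\top A_T)$, and $A_T^\top A_T$ is the matrix of the schedule followed by its reversal. Apply the trace bound with $N=2n$. ∎

### 5.2 Training Loss

The training exponent $3/2$ is also optimal. Since $0\preceq AA^\top\preceq I$, every $a>0$ gives

$$\operatorname{tr}(HAA^\top)\ge a\|A\|_F^2-\operatorname{tr}(aI-H)_+ .$$

The Marchenko–Pastur law has $\int(a-\lambda)_+d\rho\sim\frac4{3\pi}a^{3/2}$. Taking $a=\pi/(16n)$ and using Theorem 3 yields

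$$\tfrac1d\operatorname{tr}(A_T^\top HA_T)\ge\Big(\frac{\sqrt\pi}{96}-o(1)\Big)n^{-3/2}.$$

This is $\pi/12$ times the shuffle-once value $n^{-3/2}/(8\sqrt\pi)$ found by De Sa et al.

## 6 Discussion

### 6.1 Summary of Contributions

At the Kaczmarz step size, the factor $\sqrt2$ is the whole asymptotic benefit of label-independent ordering on square Gaussian data. On general data with $\beta\le1$, the best anytime constant is $C_*$. Knowing the horizon can lower it to $\tau_\beta C_*$ and no further.

### 6.2 Limitations

1. **Label-dependent orders.** Greedy rules that read residuals at every step, such as those of Tsipory et al. (2025), are not covered.
2. **Step sizes.** Theorem 3 is sharp for the cap $\eta=1$. For other caps, the Gaussian anytime constant is settled, but the horizon-tuned $n$-pass constant is determined only to within 3.2%.
3. **Order of limits.** The asymptotic statements take $d\to\infty$ first. Inequality (4) and the first inequality of Theorem 2(a) hold for all $d$ and $n$.

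### 6.3 Open Problems

Does the cyclic order minimize the limiting Gaussian test loss for each fixed $n$? What is the best training-loss constant? What is the best anytime constant when $\beta>1$?

## Appendix A: Proofs of Theorems 1 and 2(a)

**Step 1: One update.** Fix a unit eigenvector $v$ of $H$ with eigenvalue $\lambda$. Put

$$x_t=\langle v,A_tv\rangle,\qquad E_t=\|A_tv\|^2\ge x_t^2,\qquad \theta_t=h\langle u_{i_t},v\rangle^2 .$$

Over any $n$-pass schedule, $\sum_t\theta_t\le hn\lambda$.

With $c=\langle u_{i_t},A_{t-1}v\rangle$, we have $x_{t-1}-x_t=\eta_tc\langle u_{i_t},v\rangle$ and $E_{t-1}-E_t=\eta_t(2-\eta_t)c^2$. Since $\eta_t/(2-\eta_t)\le h/2$,

$$(x_{t-1}-x_t)^2\le\tfrac12\theta_t(E_{t-1}-E_t). \tag{5}$$

**Step 2: Fixed horizon.** Take an $n$-pass schedule of length $T$ and let $y=hn\lambda/2$. By (5) and Cauchy–Schwarz,

$$(1-x_T)^2\le y(1-E_T)\le y(1-x_T^2).$$

Hence $x_T\ge(1-y)/(1+y)$, and so $E_T\ge\phi(y)$. Averaging over an eigenbasis and using (3) proves Theorem 2(a).

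**Step 3: Anytime schedules.** Let $V_t=2x_t^2-E_t$, so that $V_0=1$ and $V_t\le E_t$. By (5) and the AM–GM inequality,

$$V_{t-1}-V_t\le4x_{t-1}(x_{t-1}-x_t)-(E_{t-1}-E_t)\le2\theta_tx_{t-1}^2\le2\theta_tE_{t-1}.$$

Put $F_n=\sum_{j<n}E_{k_j}$ and $\Theta_j=\sum_{k_j<t\le k_{j+1}}\theta_t$. The sequence $E_t$ is nonincreasing, and $\Theta_0+\dots+\Theta_{j-1}\le jh\lambda$ for all $j$. Summation by parts gives

$$1-E_{k_n}\le2\sum_{j<n}\Theta_jE_{k_j}\le2h\lambda F_n .$$

Together with $F_{n+1}\ge1$, this yields $F_{n+1}\ge1+(1-2h\lambda)_+F_n$. Induction and averaging over an eigenbasis prove (4).

By (3), the limiting summands on the right of (4) are $\sim C_*j^{-\beta}$. For $\beta\le1$ their sum diverges, which forces $\limsup n^\beta L(n)\ge C_*$.

**Step 4: Sharpness.** Split $\mathbb R^d$ into $d/2$ orthogonal planes. In plane $l$ place the two rows $(\cos\psi,\pm\sin\psi)$, with small eigenvalue $\lambda=2\sin^2\psi=\lambda_0(2l/d)^{1/\beta}$. Then $\rho([0,\lambda])=\frac12(\lambda/\lambda_0)^\beta$ for $\lambda\le\lambda_0<1$.

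On one plane, the shuffle-once epoch matrix $B$ has trace $2-2\eta+\eta^2(1-\lambda)^2$ and determinant $(1-\eta)^2$. At $\psi=0$ it equals $\operatorname{diag}((1-\eta)^2,1)$. For small $\lambda_0$, perturbation of its two simple eigenvalues gives

$$\|B^n\|_F=(1+O(\sqrt\lambda))\,(1-h\lambda+O(\lambda^2))^n+O(c^n)$$

for some $c<1$, uniformly in $\lambda\le\lambda_0$. Squaring and integrating gives $L(n)\sim C_*n^{-\beta}$. ∎

## Appendix B: Proof of Theorem 2(b)

All step sizes equal $1$, so $h=2$.

**Step 1: A three-dimensional block.** Fix an integer $R\ge64$ and orthonormal vectors $f,v,v'$. Let $\sigma(s)=\sqrt{s(1-s)}$ and define

$$\kappa_j=R\big[\sigma(\tfrac{j-1}R)-\sigma(\tfrac jR)\big],\qquad z_j=v+\kappa_jv'\qquad(1\le j\le R).$$

Then $\kappa_{R+1-j}=-\kappa_j$, and concavity of $\sigma$ gives $\|z_j\|^2\le\|z_1\|^2=R$.

The rows of the block are $f$, $v'$ and the unit vectors $u_j^\pm\propto f\pm\epsilon z_j$. By the two sign symmetries, $H$ is diagonal in the basis $f,v',v$. Its first two eigenvalues are at least $1$, and the third is

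$$\lambda=\sum_j\frac{2\epsilon^2}{1+\epsilon^2\|z_j\|^2}=2R\epsilon^2(1+O_R(\epsilon^2)).$$

**Step 2: A sweep.** Let $k\ge R+1$ satisfy $y:=k\lambda\le1$. A *$k$-sweep* first applies the rows $v'$ and $f$, which leaves the matrix $vv^\top$. Then, for $j=1,\dots,R$, it runs phase $j$: alternate $u_j^+$ and $u_j^-$, using each $k$ times, and finish with $f$. No row is used more than $k$ times.

Write $\hat z_j=z_j/\|z_j\|$ and $\tan\psi_j=\epsilon\|z_j\|$. On $\operatorname{span}(v,v')$, phase $j$ fixes $z_j^\perp$ and multiplies $\hat z_j$ by

$$\cos^2\psi_j\,\cos^{2k-1}(2\psi_j)=e^{-\xi_j}+O_R(\lambda),\qquad \xi_j=2y\|z_j\|^2/R .$$

Up to a total error $O_R(\lambda)$, we may thus replace the phases by $I-\gamma_j\hat z_j\hat z_j^\top$, where $\gamma_j=1-e^{-\xi_j}$. Let $e_j$ be the image of $v$ under the first $j$ of these maps.

**Step 3: The semicircle.** Define

$$p_j=v-\frac{2y}{(1+y)R}\sum_{l\le j}z_l=\frac v{1+y}+\frac y{1+y}\Big[(1-\tfrac{2j}R)v+2\sigma(\tfrac jR)v'\Big].$$

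These points lie in order on a semicircle with center $v/(1+y)$ and radius at most $1/2$. They run from $p_0=v$ to $p_R=\frac{1-y}{1+y}v$. The chords are $p_{j-1}-p_j=\ell_j\hat z_j$, where

$$\ell_j=\frac{2y\|z_j\|}{(1+y)R}\le R^{-1/2},\qquad\sum_j\ell_j\le\frac\pi2 .$$

The midpoint of chord $j$ has the same $\hat z_j$-coordinate as the center, namely $\ell_j/\xi_j$. So if $e_{j-1}-p_{j-1}$ has $\hat z_j$-coordinate $\delta$, then $e_j-p_j$ has $\hat z_j$-coordinate

$$(1-\gamma_j)\delta+\gamma_j\ell_j\Big(\frac1{\gamma_j}-\frac1{\xi_j}-\frac12\Big).$$

The perpendicular coordinate is unchanged. Since $\xi/(1+\xi)\le1-e^{-\xi}\le\xi$, the last bracket lies in $[-\frac12,\frac12]$. Convexity of the square gives

$$\|e_j-p_j\|^2\le\|e_{j-1}-p_{j-1}\|^2+\ell_j^2/4 .$$

Thus $\|e_R-p_R\|^2\le\frac\pi8R^{-1/2}$. Choose $\lambda_0\le1/(R+1)$ small enough to absorb the error from Step 2. For all $\lambda\le\lambda_0$, a $k$-sweep then has Frobenius norm at most $\frac{1-y}{1+y}+R^{-1/4}$.

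**Step 4: Assembly.** Take the orthogonal sum of $d/3$ blocks, with small eigenvalues $\lambda_0(3l/d)^{1/\beta}$. The power-law assumption holds with $Q=\lambda_0^{-\beta}/3$. For $n\ge R+1$, schedule each block as follows.

- If $n\lambda\le1$, run one $n$-sweep.
- If $n\lambda>1$, run $\lfloor n\lambda\rfloor$ sweeps with $k=\lfloor1/\lambda\rfloor$. Each has norm at most $2R^{-1/4}$.

The resulting schedule is $n$-pass, and

$$n^\beta L(n)\le Q\beta\left[\int_0^1y^{\beta-1}\Big(\frac{1-y}{1+y}+R^{-1/4}\Big)^2dy+\int_1^\infty y^{\beta-1}(4R^{-1/2})^{\lfloor y\rfloor}dy\right].$$

Divide by $C_*=Q\,\Gamma(\beta+1)4^{-\beta}$. By dominated convergence, the quotient tends to $\tau_\beta$ as $R\to\infty$. ∎

## Appendix C: Proof of Proposition 4

Put $b=d-1$ and $Y_i=(I-dP_i)/b$. Then $\mathbb EY_i=0$, $\mathbb EY_i^2=I/b$, and

$$I-P_i=\tfrac bd(I+Y_i),\qquad(I-P_i)Y_i=\tfrac1d(I+Y_i),\qquad P_iY_i=-P_i. \tag{6}$$

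In this appendix, $w$ and $w'$ range over *reduced* words, those with no two adjacent letters equal. Set $Y_\varnothing=I$ and $Y_{wi}=Y_iY_w$.

Let $g_t(w)$ be the probability that $s_t$ is alive and contains $w$ as a subsequence, not necessarily consecutive. In particular, $g_t(\varnothing)$ is the survival probability.

**Step 1: An exact recursion.** Let $i=i_t$. The reduced words split into pairs $\{w,wi\}$ with $w$ not ending in $i$. Each member of a pair is a subsequence of $si$ exactly when $w$ is a subsequence of $s$. Each is a subsequence of $s^{(i)}$ exactly when $wi$ is a subsequence of $s$. Therefore

$$g_t(w)=g_t(wi)=\frac{b\,g_{t-1}(w)+g_{t-1}(wi)}d. \tag{7}$$

By (6), the matrices follow the same rule:

$$(I-P_i)\big[g_{t-1}(w)Y_w+g_{t-1}(wi)Y_{wi}\big]=g_t(w)Y_w+g_t(wi)Y_{wi}. \tag{8}$$

Recursion (7) preserves $\sum_wb^{-|w|}g_t(w)=1$. A nonempty reduced word has $b$ one-letter extensions, and extension cannot increase $g_t$. The contributions of lengths $1,2,\dots$ to this sum are therefore nonincreasing, so

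$$\sum_{|w|=K}b^{-K}g_t(w)\le1/K. \tag{9}$$

**Step 2: A moment estimate.** Suppose a sequence $j_1,\dots,j_p$ of bounded length has $r$ distinct letters. We claim that

$$\tfrac1d\mathbb E\operatorname{tr}(P_{j_1}\cdots P_{j_p})=O(d^{-r}).$$

We also claim that this improves to $O(d^{-r-1})$ if the sequence has a *crossing*, meaning a subsequence $i,j,i,j$ with $i\ne j$.

For $p\ge1$, the trace is the cyclic product $\prod_a\langle u_{j_a},u_{j_{a+1}}\rangle$. View its factors as the $p$ edges of a connected multigraph on $r$ vertices. The mean of a product of $2k$ coordinates of a uniform unit vector equals the number of pairings that match equal coordinates, divided by $d(d+2)\cdots(d+2k-2)$.

The expected trace is thus a sum, over pairings of the half-edges at each vertex, of terms $O(d^{z-p})$. Here $z$ is the number of closed trails into which the pairings split the edges. These trails are disjoint nonzero elements of the binary cycle space, whose dimension is $p-r+1$. Hence $z\le p-r+1$, which proves the first claim.

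If equality holds, the cycle space has a basis of disjoint sets and is closed under intersection. A crossing provides three edge-disjoint trails $\mathcal T_1,\mathcal T_2,\mathcal T_3$ between $i$ and $j$. Then $\mathcal T_1\cup\mathcal T_2$ and $\mathcal T_1\cup\mathcal T_3$ lie in the cycle space, but their intersection does not. So a crossing forces $z\le p-r$.

**Step 3: Near-orthogonality.** Fix $K$. For words of length at most $K+1$, let

$$\Xi(w,w')=\tfrac1d\mathbb E\operatorname{tr}(Y_{w'}^\top Y_w)-b^{-|w|}\mathbf 1\{w=w'\}.$$

We show that $\Xi(w,w')=O_K(d^{-r-1})$, where $r$ counts the distinct letters in the two words together. The index sequence of the product is $w'$ followed by the reverse of $w$.

If some letter occurs only once, then $\Xi=0$. If $w=w'$ and its letters are distinct, then $\Xi=0$ by independence and $\mathbb EY_i^2=I/b$.

In all remaining cases the sequence has a crossing. Indeed, in a sequence without crossings, some letter has all its occurrences consecutive. It occurs at least twice and the words are reduced, so it must end both words and occur nowhere else. Deleting it and repeating shows that $w=w'$ with distinct letters.

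In these cases, expand each $Y_j=I/b-(d/b)P_j$. By Step 2, the term using only projections is $O(d^{-r-1})$. So is every other term, because each factor $I/b$ contributes $O(1/d)$ and removing a letter entirely takes at least two such factors. Finally, if $w=w'$ has a repeated letter, then $b^{-|w|}=O(d^{-r-1})$.

There are $O_K(d^r)$ pairs with $r$ letters, and $O_K(d^{r-1})$ if one letter is prescribed. Thus, for each $i$,

$$\sum_{w,w'}|\Xi(w,w')|=O_K(d^{-1}),\qquad\sum_{w,w'\text{ ending in }i}|\Xi(w,w')|=O_K(d^{-2}). \tag{10}$$

**Step 4: Truncation.** Let $B_t=\sum_{|w|\le K}g_t(w)Y_w$, so that $B_0=I$. By (7) and (8), with $i=i_t$,

$$B_t-(I-P_i)B_{t-1}=P_iG-\tfrac1dG',$$

where

$$G=\sum g_{t-1}(w)Y_w,\qquad G'=\sum\big(g_{t-1}(w)-g_{t-1}(wi)\big)Y_w .$$

Both sums run over words of length $K$ not ending in $i$. Their coefficients lie in $[0,g_{t-1}(w)]\subseteq[0,1]$.

In trace norm, $\|P_iG\|_1=\|P_iG\|_F\le\|Y_iG\|_F$ and $\|G'/d\|_1\le d^{-1/2}\|G'\|_F$. By (9) and (10), each of these upper bounds has second moment at most $1/K+O_K(1/d)$. Multiplication by a projection does not increase the trace norm, so

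$$\tfrac1d\mathbb E\|A_T-B_T\|_1\le2N\big(1/K+O_K(1/d)\big)^{1/2}.$$

Taking $w'=\varnothing$ in (10) gives $\frac1d\mathbb E\operatorname{tr}B_T=g_T(\varnothing)+O_K(1/d)$. Letting $d\to\infty$ and then $K\to\infty$, we obtain, uniformly over orders,

$$\tfrac1d\mathbb E\operatorname{tr}A_T=\mathbb P(s_T\ne\dagger)+o(1). \tag{11}$$

**Step 5: All orders at once.** Fix an order, let $F=\frac1d\operatorname{tr}A_T$, and let $n_i$ be the number of uses of row $i$. Replacing factors one at a time shows that

$$|F(u)-F(u')|\le\frac2d\sum_in_i\|u_i-u_i'\|. \tag{12}$$

Call row $i$ *heavy* if $n_i>d^{3/4}$. As a function of the other rows, $F$ has squared Euclidean Lipschitz constant at most $4Nd^{-1/4}$.

A $\Lambda$-Lipschitz function of independent uniform points of $S^{d-1}$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-cd\varepsilon^2/\Lambda^2)$, for an absolute $c>0$ (Ledoux, 2001). Hence

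$$\mathbb P\big(|F-\mathbb E[F\mid\text{heavy rows}]|>\varepsilon\big)\le2\exp\big(-c\varepsilon^2d^{5/4}/(4N)\big).$$

This survives a union bound over the at most $2d^{Nd}$ orders.

It remains to remove the conditioning. Let $\mathcal G$ be the event that $|\langle u_i,u_j\rangle|\le d^{-1/3}$ for all $i\ne j$. It does not depend on the order, and its probability tends to one. An order has at most $Nd^{1/4}$ heavy rows, so on $\mathcal G$ their Gram matrix is within $Nd^{-1/12}$ of $I$ in operator norm. By polar decomposition, they can be made orthonormal by moving each at most $Nd^{-1/12}$.

By rotation invariance, the conditional mean of $F$ takes one value $F_0$ at all orthonormal configurations of the heavy rows. By (12), it is within $2N^2d^{-1/12}$ of $F_0$ on $\mathcal G$. Since $|F|\le1$, we also have $\mathbb EF=F_0+o(1)$, uniformly over orders.

Thus the maximum of $|F-\mathbb EF|$ over orders tends to zero in probability. Together with (11), this proves the proposition. ∎

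## Appendix D: Proof of Proposition 5

Extending an order can only lower the survival probability, so take $T=Nd$. Assume $d\ge8$ and put $\alpha=2/d$.

Let $\nu(s)$ be the fraction of the $d$ letters missing from $s$. All functions of words are set to zero at $\dagger$. For the chain started from $\varnothing$ at time $a$, define

$$Z(a,t)=\mathbb P_a(s_t\ne\dagger),\qquad J(a,t)=Z(a,t-1)-Z(a,t),\qquad M(a,t)=\mathbb E_a\nu(s_t).$$

By the transition rule, $J(a,t)=\frac1d\mathbb P_a(s_{t-1}\text{ is alive and lacks }i_t)\ge0$.

**Step 1: Dying requires time spent with missing letters.** We show that

$$\sum_{a<r\le t}\big[\alpha M(a,r-1)-J(a,r)\big]\ge0. \tag{13}$$

Define $\Pi f(s)=\frac1d\sum_jf(s^{(j)})$. If $\mathbf 1$ is the indicator of being alive, then $\nu=\mathbf 1-\Pi\mathbf 1$. Telescoping gives $\sum_{k\ge0}\Pi^k\nu\le\mathbf 1$. Hence the function $f=\sum_{k\ge0}\Pi^k(\nu^2)$ satisfies

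$$0\le f\le\mathbf 1,\qquad f-\Pi f=\nu^2,\qquad f(\varnothing)=1 .$$

We have $(si)^{(i)}=si$, and $(si)^{(j)}=s^{(j)}$ for $j\ne i$. So $\Pi f(si)-\Pi f(s)=\frac1d[f(si)-f(s^{(i)})]$. The drift of $f$ under any letter $i$ is therefore

$$(1-\tfrac1d)f(si)+\tfrac1df(s^{(i)})-f(s)=\nu(si)^2-\nu(s)^2\ge-\alpha\nu(s).$$

The inequality holds because appending a letter lowers $\nu$ by at most $1/d$. Summing the drifts gives

$$Z(a,t)\ge\mathbb E_af(s_t)\ge1-\alpha\sum_{a<r\le t}M(a,r-1),$$

which is (13).

**Step 2: A renewal inequality.** We show that

$$Z(a,t)-\sum_{a<r\le t}J(a,r)Z(r,t)\ge M(a,t)-\frac1d. \tag{14}$$

Drive the chains started at all times with the same coins. For the chain $s$ started at $a$, let $\mathcal E_r$ be the event that

- $s_{r-1}$ is alive and lacks $i_r$,
- step $r$ appends, and
- the chain started from $\varnothing$ at time $r$ is alive at time $t$.

By independence, $\mathbb P(\mathcal E_r)=(d-1)J(a,r)Z(r,t)$.

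On $\mathcal E_r$, at every time in $[r,t]$, the state is $s_r$ followed by the state of the chain started at $r$. In particular, $i_r$ is present throughout that interval. Events $\mathcal E_r$ with the same letter $i_r$ are thus disjoint.

The number of these events that occur is therefore at most the number of distinct letters in $s_t$, whose mean is $d[Z(a,t)-M(a,t)]$. Taking expectations and using $\sum_rJ(a,r)Z(r,t)\le1$ gives (14).

**Step 3: Counting deaths.** Start at time $0$, and reset the chain to $\varnothing$ whenever it dies. Let $U_k(a)$ be the probability that the $k$th death occurs at time $a$, with $U_0(a)=\mathbf 1\{a=0\}$. Let $p_k(t)$ be the probability of exactly $k$ deaths by time $t$. Then

$$U_{k+1}(t)=\sum_{a<t}U_k(a)J(a,t),\qquad p_k(t)=\sum_{a\le t}U_k(a)Z(a,t).$$

Each step causes a death with probability at most $1/d$, so $\sum_{k,a}U_k(a)\le N+1$. From (14),

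$$p_k(t)-p_{k+1}(t)\ge\sum_{a\le t}U_k(a)\big[M(a,t)-1/d\big]. \tag{15}$$

Summing (15) over levels shows that, for every $k$,

$$p_k(T)\le p_0(T)+\frac{N+1}d=Z(0,T)+\frac{N+1}d. \tag{16}$$

**Step 4: A heat-kernel test function.** Fix an integer $\ell\ge1$. Let $W$ be the walk on $\mathbb Z$ that starts at $0$, moves by $\pm1$ with probability $\alpha$ each, and otherwise stays put. Define

$$q_t(k)=\mathbb P\big(W_{T+\ell d-t}\in\{k,k+1\}\big),\qquad D_t(k)=q_t(k)-q_t(k+1).$$

By symmetry, $\sum_{k\ge0}q_t(k)=1$ and $D_t(-1)=0$. By the reflection principle, $0\le D_t(k)\le1$ for $k\ge0$. One step of the walk gives

$$q_t(k)-q_{t-1}(k)=\alpha\,[D_t(k)-D_t(k-1)]. \tag{17}$$

Let $\chi(\xi)=1-2\alpha(1-\cos\xi)\in[0,1]$. Fourier inversion gives

$$D_t(k)=\frac2\pi\int_0^\pi\chi(\xi)^{T+\ell d-t}\sin\xi\,\sin((k+1)\xi)\,d\xi .$$

Put $\omega_t=\sup_k|D_t(k)-D_{t-1}(k)|$. Bounding the last sine by $1$ and telescoping,

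$$\sum_{t=1}^T\omega_t\le\frac2\pi\int_0^\pi\chi(\xi)^{\ell d}\sin\xi\,d\xi\le\frac1{\pi\alpha\ell d}=\frac1{2\pi\ell}. \tag{18}$$

**Step 5: Comparison.** At step $t$, mass $U_{k+1}(t)$ moves from level $k$ to level $k+1$. Using (17), summation by parts in $k$, and then (15), we get

$$\begin{aligned}\sum_kq_T(k)p_k(T)-q_0(0)&=\sum_{t=1}^T\sum_kD_t(k)\Big[\alpha\big(p_k(t-1)-p_{k+1}(t-1)\big)-U_{k+1}(t)\Big]\\&\ge\sum_{k,a}U_k(a)\sum_{t=a+1}^TD_t(k)\big[\alpha M(a,t-1)-J(a,t)\big]-\frac{2N(N+1)}d .\end{aligned}$$

Fix $k$ and $a$, and let $\tilde D_t=\min_{a\le r\le t}D_r(k)$. This sequence is nonnegative and nonincreasing. By (13) and summation by parts in $t$, the inner sum is nonnegative when $D_t(k)$ is replaced by $\tilde D_t$.

Also, $0\le D_t(k)-\tilde D_t\le\sum_{a<r\le t}\omega_r$, and $M,J\ge0$. The inner sum is therefore at least

$$-\sum_{t=a+1}^TJ(a,t)\sum_{a<r\le t}\omega_r .$$

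The product $U_k(a)J(a,t)$ is the probability that the $(k+1)$st lifetime of the chain is exactly $(a,t]$. Lifetimes are disjoint, so after summing over $k$ and $a$ the total loss is at most $\sum_r\omega_r$. With (16) and (18), this gives

$$Z(0,T)\ge q_0(0)-\frac1{2\pi\ell}-O(N^2/d).$$

The right side does not depend on the order.

**Step 6: Conclusion.** Put $N'=N+\ell$. As $d\to\infty$,

$$q_0(0)\to\frac2\pi\int_0^\pi e^{-4N'(1-\cos\xi)}\cos^2(\xi/2)\,d\xi .$$

Using $1-\cos\xi\le\xi^2/2$ and $\cos^2(\xi/2)\ge1-\xi^2/4$, this limit is at least

$$\frac2\pi\int_0^\infty e^{-2N'\xi^2}\Big(1-\frac{\xi^2}4\Big)d\xi=\frac{1-1/(16N')}{\sqrt{2\pi N'}} .$$

Choosing $\ell=\lceil N^{3/4}\rceil$ yields

$$\liminf_{d\to\infty}\ \min\ Z(0,T)\ \ge\ \frac1{\sqrt{2\pi N}}-O(N^{-3/4}).\qquad∎$$
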